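\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\rP}{\mathrm P}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\MCC}{\mathrm{MCC}}
\newcommand{\JAC}{\mathrm{JAC}}
\newcommand{\rb}{\mathrm{rb}}
\newcommand{\crr}{c_{\mathrm r}}
\newcommand{\Poi}{\mathrm{Poi}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionB}{Assumption B}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{The sample complexity of performance metrics\\ in imbalanced classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

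\begin{abstract}
We determine how many examples of the minority class are needed to learn a classifier that performs well under the standard metrics of binary classification. Let $\pi$ be the minority proportion, and suppose that we seek a fixed fraction of the best value attainable in a class of VC dimension $V$. For small $\pi$, the minimax number of minority examples is of exact order $V\log(1/\pi)/\pi$ for the F-score, the Jaccard coefficient and Cohen's $\kappa$, and of exact order $V\log\log(1/\pi)/\pi$ for Matthews' correlation coefficient (MCC). Thus a sample of size $n$ has an effective size of about $n\pi^2$ rather than $n\pi$. The rate for the MCC is attained by a new procedure. It cannot be attained by maximizing the empirical MCC, nor by any other rule that selects a member of the class. In contrast, $O(V)$ minority examples suffice for the robustified metrics of Holzmann and Klar. For general metrics satisfying a convexity condition, we show that the number of minority examples needed to beat a benchmark is, up to a logarithmic factor, $V$ divided by the worst-case sensitivity of the Bayes classifier. Hence this number stays bounded as $\pi\to0$ exactly when the Bayes classifier cannot collapse.
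\end{abstract}

\section{Introduction}

When one class is rare, classifiers are often trained, tuned and selected by maximizing the MCC, Cohen's $\kappa$, the F-score or the Jaccard coefficient (JAC). \citet{HK} showed that this has an unwanted effect already at the population level. As the proportion $\pi$ of positives tends to $0$, the Bayes classifiers of these metrics may detect almost none of the positives. They proposed robustified metrics whose Bayes thresholds stay bounded.

In applications the classifier has to be learned, and positive examples are the scarce resource. It is commonly held that their number $m\approx n\pi$ is the effective size of an imbalanced sample of size $n$, and for the balanced risk this is a theorem \citep{APS}. However, the simulations of \citet{HK} suggest that the amount of data required also depends on the metric: thresholds chosen by their robust MCC were about as stable as thresholds chosen by the MCC from four times as many observations.

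We show that the difference is not a constant factor. To reach any fixed fraction of the best value in a class of VC dimension $V$, the number of positives that is necessary and sufficient has the order
\[
\frac{V\log(1/\pi)}{\pi}\quad\text{for } F_\beta,\ \JAC \text{ and }\kappa,
\qquad\qquad
\frac{V\log\log(1/\pi)}{\pi}\quad\text{for the }\MCC,
\]
whereas $O(V)$ positives suffice for the robustified metrics. The lower bounds hold for every learning method, and they persist if negatives are available without limit. The iterated logarithm separates the MCC from the other three metrics. Attaining it requires a classifier from outside the given class, since every rule that selects from the class needs the full logarithm.

Next we show that collapse and high sample complexity are the same phenomenon. For a wide class of metrics, the number of positives needed to beat a benchmark classifier is $V/\tau$ up to a logarithmic factor, where $\tau$ is the worst-case sensitivity of the Bayes classifier. This also quantifies the statistical cost of the tuning parameters in the robustified metrics.

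The paper is structured as follows. Section~\ref{sec:ill} explains the rates in two examples, and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the main theorem and describes the learner for the MCC. Section~\ref{sec:general} treats general metrics, and Section~\ref{sec:concl} gives conclusions. The proof of the main theorem is completed in Appendix~\ref{app}.

We close the introduction with related work. Bayes classifiers of general metrics are described by \citet{Koyejo}, \citet{Yan} and \citet{SK}, and the failure of the classical metrics for rare events is also discussed by \citet{Nik}. Finite-sample guarantees for plug-in rules \citep{Yan,Chzhen,SK,DV} bound the additive regret. The closest precursor of our $\pi^{-2}$ law is due to \citet{Lipton}. They observed that, for an uninformative score, the empirically $F_1$-optimal threshold is misplaced with constant probability as long as $n<(1-\pi)/\pi^2$. Their observation concerns one particular rule. We are not aware of earlier minimax results of the present kind.

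Our upper bounds for empirical maximization follow from the relative deviation inequality of \citet{LLS}. The learner for the MCC combines multiplicative weights \citep{LW} with self-directed learning \citep{GS}, where an iterated logarithm has also appeared for halfspaces \citep{DKTZ}. It further uses the averaging over prefixes of \citet{ACSZ}, and the idea of \citet{Simon} to learn a second time inside a small region. The lower bounds use the posterior mean formula of \citet{Good} and \citet{Robbins}.

\section{Performance metrics and sample size: Two illustrations}\label{sec:ill}

The examples in this section provide intuition only and are not used in the proofs.

\begin{example}[The factor $1/\pi$]\label{ex:niche}
Let $\pi=0.001$. Table~\ref{tab} compares a classifier $\phi_1$ with sensitivity and specificity $80\%$ to a classifier $\phi_2$ that flags a small niche containing $2\%$ of the positives. The classical metrics prefer $\phi_2$ by a wide margin, so a learner that aims at them has to find the niche. But a sample with $30$ positives and $30\,000$ negatives will, more likely than not, contain no positive from it. In general, a niche with a share of order $\pi$ of the positives can already dominate $\phi_1$. The robust MCC gives such a niche no weight.
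\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cccc}\hline
 & TPR & FPR & $F_1$ & $\kappa$ & MCC & $\MCC_\rb$, $d=0.1$\\ \hline
$\phi_1$ & 0.80 & 0.2 & 0.008 & 0.006 & 0.047 & 0.374\\
$\phi_2$ & 0.02 & 0.00002 & 0.038 & 0.038 & 0.100 & 0.020\\ \hline
\end{tabular}
\caption{Population values for the classifiers in Example~\ref{ex:niche}.}\label{tab}
\end{table}

\begin{example}[Logarithm and iterated logarithm]
Suppose that the niche is one of $\pi^{-1/2}$ cells with equal $\rP_0$-mass, and let $D_j$ be the number of cells containing $j$ of the $m$ sampled positives. The niche is hidden as long as many other cells have the same count. By the Good--Turing formula, the union of the cells with count $j$ has sensitivity about $(j+1)D_{j+1}/m$, while its false positive rate is proportional to $D_j$.

The problem is hard only if none of these unions is itself a good classifier. The F-score of the union scales like $D_{j+1}/D_j$. It remains low if $D_j$ decays geometrically, so counts up to order $\log(1/\pi)$ can be hidden. The MCC of the union scales like $D_{j+1}/\sqrt{D_j}$. It remains low only if roughly $D_{j+1}\le\sqrt{D_j}$, and then the competing cells are used up after $\log\log(1/\pi)$ steps.
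\end{example}

\section{Binary classification and performance metrics}\label{sec:setting}

\subsection{Performance metrics}

Let $\rP_0$ and $\rP_1$ be the class-conditional distributions on a feature space $\cX$, and let $\pi\in(0,1/4]$. A classifier is a measurable map $\phi:\cX\to[0,1]$, where $\phi(x)$ is the probability of predicting the positive class. Sets are identified with their indicators. We write
\[
t=t(\phi)=\int\phi\,d\rP_1,\qquad s=s(\phi)=\int\phi\,d\rP_0,\qquad \gamma=\gamma(\phi)=\pi t+(1-\pi)s
\]
for the sensitivity, the false positive rate and the probability of a positive prediction. For given $\pi$, a metric is a function $M(t,s)$, and we abbreviate $M(\phi)=M(t(\phi),s(\phi))$. The \emph{classical metrics} are
\begin{align*}
\MCC&=\frac{\sqrt{\pi(1-\pi)}\,(t-s)}{\sqrt{\gamma(1-\gamma)}}, &
\kappa&=\frac{2\pi(1-\pi)(t-s)}{\pi+(1-2\pi)\gamma},\\
F_\beta&=\frac{(1+\beta^2)\pi t}{\beta^2\pi+\gamma}, &
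\JAC&=\frac{\pi t}{\pi+(1-\pi)s},
\end{align*}
with $\beta>0$, and with $\MCC=0$ if $\gamma\in\{0,1\}$. \citet{HK} call a metric \emph{robust} if $-\partial_sM/\partial_tM\le\crr$ for a constant $\crr$ not depending on $t,s,\pi$. For $d>0$ their \emph{robustified metrics}
\begin{gather*}
\MCC_\rb=\frac{\sqrt{d+\pi(1-\pi)}\,(t-s)}{\sqrt{d+\gamma(1-\gamma)}},\qquad
\kappa_\rb=\frac{(d+2\pi(1-\pi))(t-s)}{d+\pi+(1-2\pi)\gamma},\\
F_{\beta,d}=\frac{(d+(1+\beta^2)\pi)\,t}{d+\beta^2\pi+\gamma}
\end{gather*}
are robust with $\crr=1+1/(2d)$, $1+1/d$ and $1/d$, respectively.

\subsection{Learning under a performance metric}

Let $\cH$ be a class of subsets of $\cX$ with VC dimension at most $V\ge1$. To avoid questions of measurability we take $\cH$ to be countable. A \emph{learner} knows $\cH$ and $\pi$. It receives independent samples of size $m$ from $\rP_1$ and of size $\lceil m/\pi\rceil$ from $\rP_0$, may randomize, and returns a classifier $\hat\phi$. It is \emph{proper} if always $\hat\phi\in\cH$. The total sample size is $n\approx m/\pi$.

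If $\rP_0$ and $\rP_1$ are fixed and mutually absolutely continuous, the optimal values of the classical metrics tend to $0$ with $\pi$. An additive guarantee of fixed accuracy is then met by a constant classifier. We therefore ask for a fraction of the optimal value, and we exclude problems without signal.

Fix $\rho,J_0\in(0,1)$. Call $(\rP_0,\rP_1)$ \emph{admissible} if some $h\in\cH$ has Youden index $t(h)-s(h)\ge J_0$. Let $m^*(M,\pi,V)$ be the least $m$ such that for every $\cH$ as above there is a learner with
\begin{equation}\label{eq:goal}
\PP\Big(M(\hat\phi)\ge\rho\,\sup_{h\in\cH}M(h)\Big)\ge\frac23\qquad\text{for all admissible }(\rP_0,\rP_1).
\end{equation}
Define $m^*_{\rm prop}\ge m^*$ in the same way with proper learners.

\section{Sample complexity under class imbalance}\label{sec:main}

\begin{theorem}\label{th:main}
There is a $\pi_0>0$ such that the following holds for all $\pi\le\pi_0$ and $V\ge1$. Here $\pi_0$ and the implied constants depend only on $\rho$, $J_0$ and the parameters $\beta,d$.
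\begin{enumerate}
\item[(i)] For the MCC,
\[
m^*\asymp\frac{V\log\log(1/\pi)}{\pi},\qquad m^*_{\rm prop}\asymp\frac{V\log(1/\pi)}{\pi}.
\]
\item[(ii)] For $F_\beta$, $\JAC$ and $\kappa$,
\[
m^*\asymp m^*_{\rm prop}\asymp\frac{V\log(1/\pi)}{\pi}.
\]
\item[(iii)] For $\MCC_\rb$, $\kappa_\rb$ and $F_{\beta,d}$, we have $m^*\le m^*_{\rm prop}\lesssim V$.
\end{enumerate}
The lower bounds remain valid if the learner knows $\rP_0$.
\end{theorem}

The proof is given in Appendix~\ref{app}. Note that $\rho$ and $J_0$ are arbitrary. The lower bounds thus apply even if $\cH$ contains a classifier with sensitivity and specificity $99\%$ and we are content with $1\%$ of the optimal value. The upper bounds apply even if we ask for $99\%$ of it. All upper bounds on $m^*_{\rm prop}$ are attained by empirical maximization.

The rates are not tied to unusual classes.

\begin{corollary}
For $V\ge2$ let $\cH$ be the class of closed halfspaces in $\mathbb R^V$ with rational coefficients. The least $m$ for which some learner achieves \eqref{eq:goal} for this class has the order stated for $m^*$ in Theorem~\ref{th:main} (i) and (ii).
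\end{corollary}

\begin{proof}
The class has VC dimension $V+1$, which gives the upper bounds. The lower bounds in Appendix~\ref{app:lower} use the class of all subsets of bounded size of a finite set. Place that set on the curve $(u,u^2,\dots,u^V)$, $u\in\mathbb N$. Any subset with at most $\lfloor V/2\rfloor$ points $u_i$ is cut out by the halfspace $-\prod_i(u-u_i)^2\ge0$. Enlarging the class preserves admissibility and can only increase the supremum in \eqref{eq:goal}.
\end{proof}

\subsection{An optimal learner for the MCC}\label{sec:learner}

The main step is a procedure that discards observations one at a time and reads each label only after the observation has been discarded. Put
\[
\Lambda=\log(1/\pi),\qquad N=\lceil C_0V\pi^{-2}\log\Lambda\rceil,\qquad R_0=2N/V,\qquad R_{i+1}=R_i^{5/6},
\]
where $C_0$ is a large constant. Let $k$ be the first index with $R_k\le\Lambda^{36}$. For small $\pi$ we have
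\begin{equation}\label{eq:k}
R_0\le\pi^{-5/2}\qquad\text{and}\qquad 1\le k\le6\log\Lambda .
\end{equation}

\textbf{Peeling.} The input is a set $S$ of at most $2N$ points $(x,y,\xi)$ with feature $x$, label $y$ and distinct tie-breakers $\xi\in[0,1]$. For $U\subseteq S$, the trace $h\cap U$ consists of the points of $U$ with $x\in h$. Start with $U_0=S$, and for $i=0,\dots,k-1$ proceed as follows.
\begin{enumerate}
\item Let $\cA_i$ consist of the empty set and all traces $h\cap U_i$, $h\in\cH$, with at most $V\Lambda^3$ points. Give each of them weight $1$.
\item While more than $VR_{i+1}$ points of $U_i$ remain, do the following. For each remaining point compute the share of the total weight carried by the sets containing it. Remove the point with the smallest share, breaking ties by $\xi$. If its label is $1$, multiply the weights of the sets containing it by $R_i^{1/12}$.
\item Let $U_{i+1}$ be the set of remaining points.
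\end{enumerate}
Thus $|U_i|\le VR_i$ for all $i$. Let $p_i(S)$ be the number of positives in $U_i$. The next lemma says that either some $U_i$ is rich in positives, or every small member of $\cH$ loses few of its positives.

\begin{lemma}\label{lem:peel}
Let $\pi$ be small. If $h\in\cH$ and $|h\cap S|\le V\Lambda^3$, then the number of positives in $h\cap(S\setminus U_k)$ is at most
\[
24Vk+\sum_{i<k}R_i^{-2/3}p_i(S).
\]
\end{lemma}

\begin{proof}
Fix $i<k$, so that $R_i>\Lambda^{36}$. By the lemma of \citet{Sauer}, $\cH$ has at most $(eR_i)^V$ traces on $U_i$. Hence $|\cA_i|\le R_i^{2V}$.

The shares of the remaining points sum to at most $V\Lambda^3$, so a removed point has share at most $\Lambda^3R_i^{-5/6}$. Removing a positive therefore multiplies the total weight by at most
\[
1+\Lambda^3R_i^{-3/4}\le\exp\big(R_i^{-2/3}\big).
\]
If $l_i$ positives of $h$ are removed in stage $i$, the final weight of $h\cap U_i\in\cA_i$ is $R_i^{l_i/12}$. Comparing it with the total weight gives
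\[
\tfrac1{12}\,l_i\log R_i\le2V\log R_i+R_i^{-2/3}p_i(S).
\]
Since $\log R_i\ge12$, we get $l_i\le24V+R_i^{-2/3}p_i(S)$. Now sum over $i$.
\end{proof}

\textbf{From points to classifiers.} Add a new point $(x,y,\xi)$ to a sample $S'$ and run the procedure. Let $I_i(x,\xi;S')$ be the indicator that the new point belongs to $U_i$. It does not depend on $y$, because the runs with $y=0$ and $y=1$ agree until the point has been removed.

Let $Z_\ell=(X_\ell,Y_\ell,\xi_\ell)$, $\ell\le2N$, be i.i.d., where $\PP(Y_\ell=1)=\pi$, $X_\ell$ has law $\rP_{Y_\ell}$ given $Y_\ell$, and $\xi_\ell$ is independent and uniform. With $S_\ell=\{Z_1,\dots,Z_\ell\}$ define
\begin{equation}\label{eq:psi}
\psi_i(x)=\frac1N\sum_{\ell=N+1}^{2N}\int_0^1I_i(x,\xi;S_{\ell-1})\,d\xi,\qquad i=0,\dots,k .
\end{equation}

\textbf{The learner.} Let $m=\lceil7N\pi\rceil$. Split the data into one part with $\lfloor4N\pi\rfloor$ positives and $2N$ negatives, and two parts with $\lceil N\pi\rceil$ positives and $N$ negatives each. The empirical value of a metric is $M(\hat t,\hat s)$, where $\hat t$ and $\hat s$ are the averages of the classifier over the positives and negatives of the part in use, and $\hat\gamma=\pi\hat t+(1-\pi)\hat s$.
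\begin{enumerate}
\item Draw the labels $Y_\ell$ and take the features $X_\ell$ from the first part. If its positives run out, which has probability $o(1)$, return $\hat\phi=0$. Compute $\psi_0,\dots,\psi_k$ and $W=\{\psi_k\ge1/2\}$.
\item On the second part, let $g_1$ maximize the empirical MCC over $\{h\in\cH:\hat\gamma(h)\ge\pi^2\Lambda^2\}$, with $g_1=0$ if this set is empty. Let $g_2$ maximize it over $\{h\cap W:h\in\cH\}$.
\item Return the candidate among $\psi_0,\dots,\psi_{k-1},g_1,g_2$ with the largest empirical MCC on the third part.
\end{enumerate}

\section{General and robust performance metrics}\label{sec:general}

We now identify the property of a metric that is responsible for the factor $1/\pi$. The numerical scale of a general metric is arbitrary, so we use a criterion that depends only on the ordering it induces. Fix a benchmark $(t_0,s_0)$ with $0<s_0<t_0<1$, and put $v=M(t_0,s_0)$. A classifier \emph{beats the benchmark} if $M(\phi)>v$.

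\begin{assumptionB}
The metric $M$ is continuous on $[0,1]^2$, strictly increasing in $t$ and nonincreasing in $s$, and $M(0,0)<v$. The set $\{M\le v\}$ is convex and contains $(1,1)$.
\end{assumptionB}

Convexity means that one cannot beat the benchmark by randomizing between two classifiers that do not. For the metrics of Section~\ref{sec:setting}, the set $\{M\le v\}$ is the part of the unit square in a half-plane, or has the form $\{t-s\le v'\sqrt{d+\gamma(1-\gamma)}\}$ with $v'>0$. All of them satisfy Assumption~B, where for the F-scores and JAC we need $\pi$ and $d$ to be small in order to have $M(1,1)\le v$.

Under Assumption~B the function $T(s)=\max\{t:M(t,s)\le v\}$ is concave, nondecreasing and upper semicontinuous, with $T(s_0)=t_0$ and $T(1)=1$. Beating the benchmark means $t>T(s)$. Put
\[
\tau=T(0)\in(0,t_0],\qquad\text{so that}\qquad M(\tau,0)=M(t_0,s_0).
\]

Fix $K>1$, and suppose that some $h\in\cH$ would beat the benchmark even with its sensitivity divided by $K$. Let $m_K$ be the least number of positives with which, for every $\cH$ of VC dimension at most $V$, some learner that knows $\rP_0$ beats the benchmark with probability at least $2/3$ whenever this premise holds.

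\begin{theorem}\label{th:general}
Let Assumption~B hold.
\begin{enumerate}
\item[(i)] Among all pairs $(\rP_0,\rP_1)$ for which some classifier has the rates $(t_0,s_0)$, the smallest sensitivity of a Bayes classifier is $\tau$.
\item[(ii)] We have $m_K\le C_KV\log(e/\tau)/\tau$, where $C_K$ depends only on $K$. If $\tau\le(t_0-s_0)/(40K)$, then $m_K\ge V/(160K^2\tau)$.
\item[(iii)] If $M$ is robust with constant $\crr$, then $\tau\ge t_0-\crr s_0$.
\end{enumerate}
In particular, for a metric that satisfies Assumption~B for all small $\pi$, the number $m_K$ stays bounded as $\pi\to0$ if and only if the sensitivity in (i) stays bounded away from $0$.
\end{theorem}

\begin{proof}
(i) A Bayes classifier with rates $(t,s)$ satisfies $M(t,0)\ge M(t,s)\ge v=M(\tau,0)$, so $t\ge\tau$. Conversely, on three points let $\rP_0=(0,s_0,1-s_0)$ and $\rP_1=(\tau,t_0-\tau,1-t_0)$. The first two points have the rates $(t_0,s_0)$. By concavity of $T$ the likelihood ratios are nonincreasing. Hence the optimal ROC curve is the polygon through $(s,t)=(0,\tau),(s_0,t_0),(1,1)$, which lies on or below $T$. Thus no classifier exceeds $v$, and the indicator of the first point is a Bayes classifier with sensitivity $\tau$.

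(ii) Choose $\eta\in(0,1)$ with $(1-\eta)K-\eta\ge1+2\eta$. By Lemma~\ref{lem:rel} below, $C_KV\log(e/\tau)/\tau$ positives ensure that with probability at least $0.99$,
\[
|\hat t(h)-t(h)|\le\eta\big(t(h)+\tau\big)\le\eta\big(t(h)+T(s(h))\big)\qquad\text{for all }h\in\cH.
\]
Return any $h$ with $\hat t(h)>(1+2\eta)T(s(h))$. Every $h$ with $t>KT(s)$ qualifies, and no $h$ with $t\le T(s)$ does.

For the lower bound let $\Delta=t_0-s_0$ and $\varepsilon=2K\tau\le\Delta/20$. Let $\rP_0$ be uniform on $D$ points, and let $\cH$ consist of the subsets with at most $V$ points. Draw $u_1,\dots,u_V$ independently from $\rP_0$ and put
\[
\rP_1=(1-\varepsilon)\rP_0+\frac{\varepsilon}{V}\sum_{i=1}^V\delta_{u_i}.
\]
The set $\{u_1,\dots,u_V\}$ has $t\ge2K\tau$ and $s\le V/D$. For large $D$ we have $T(V/D)<2\tau$, so the premise holds.

Generate each positive by first choosing its mixture component. The expected number of indices $i$ that are used is at most $m\varepsilon$. The unused $u_i$ are independent of $\hat\phi$, so each $\hat\phi(u_i)$ has conditional mean $s=s(\hat\phi)$. Two applications of Markov's inequality show that with probability at least $0.8$,
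\[
t(\hat\phi)-s=\varepsilon\Big(\frac1V\sum_i\hat\phi(u_i)-s\Big)\le\varepsilon\min\Big(1-s,\ \frac{10m\varepsilon}{V}+10s\Big).
\]
By concavity, $T(s)-s\ge\max\{\tau(1-s),\,\Delta\min(s,1-s)\}$. For $s\ge1/2$ this is at least $\varepsilon(1-s)$. For $s\le1/2$ it is at least $\tau/4+\Delta s/2$, which is at least $10m\varepsilon^2/V+10\varepsilon s$ if $m\le V/(160K^2\tau)$. In both cases $t(\hat\phi)\le T(s)$. Hence for some choice of the $u_i$ the learner fails with probability at least $0.8$.

(iii) Assume $t_0>\crr s_0$. By robustness, $M$ is nondecreasing along the segment from $(t_0-\crr s_0,0)$ to $(t_0,s_0)$. Thus $M(t_0-\crr s_0,0)\le v$.
\end{proof}

\textbf{Choice of the tuning parameter.} Solving $M(\tau,0)=M(t_0,s_0)$ for small $\pi$ and small $d\ge0$ gives
\[
\tau\asymp\pi+\sqrt d\quad\text{for }\MCC_\rb,\qquad\qquad\tau\asymp\pi+d\quad\text{for }\kappa_\rb\text{ and }F_{\beta,d},
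\]
with constants depending on the benchmark and on $\beta$. Recall that $\crr\asymp1/d$. Up to the logarithmic factor, the robust MCC therefore needs $V\min(\sqrt{\crr},1/\pi)$ positives, while the other two metrics need $V\min(\crr,1/\pi)$. Calibrating the three metrics to a common value of $\crr$ does not make them equally expensive. When $m$ is well below $V/\pi$, one can afford $\crr$ up to about $(m/V)^2$ for the robust MCC, but only up to about $m/V$ for the other two.

\section{Conclusions}\label{sec:concl}

The choice of a performance metric determines not only the target classifier but also the amount of data needed to approach it. For the classical metrics, a distribution-free guarantee requires a total sample size of order $V/\pi^2$, times a logarithm for the F-score, JAC and $\kappa$, and times an iterated logarithm for the MCC. Additional negatives do not help. The robustified metrics reduce the requirement to $V/\pi$, and by Theorem~\ref{th:general} such a reduction is possible only for metrics whose Bayes classifiers cannot collapse.

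These are minimax statements, and a correctly specified parametric model may require less data. We have not optimized the constants or their dependence on $\rho$. The peeling procedure serves to identify the optimal rate, and it enumerates a number of traces that is exponential in $V$. Efficient versions of it, and analogues of Theorem~\ref{th:main} for several rare classes, remain open.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app}

Appendix~\ref{app:erm} proves the upper bounds for proper learners, Appendix~\ref{app:mcc} the upper bound on $m^*$ for the MCC, and Appendix~\ref{app:lower} the lower bounds. The letters $c,C$ denote positive constants that depend only on $J_0$, $\beta$ and $d$. All statements ``for small $\pi$'' and all terms $o(1)$ are uniform in $V$, $\cH$ and the distributions.

\subsection{Empirical maximization}\label{app:erm}

\begin{lemma}\label{lem:rel}
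Let $\hat Q$ be the empirical measure of $n$ independent draws from a probability measure $Q$. Let $W$ be measurable and $p,\eta\in(0,1]$. There is an absolute constant $C$ such that, if $n\ge CV\log(e+Q(W)/p)/(\eta^2p)$, then with probability at least $0.99$,
\[
|\hat Q(h\cap W)-Q(h\cap W)|\le\eta\big(Q(h\cap W)+p\big)\qquad\text{for all }h\in\cH .
\]
\end{lemma}

\begin{proof}
For $W=\cX$, and with any fixed confidence level, this is the upper bound of \citet{LLS}. In general let $w=\max(Q(W),p)$. After adjoining an independent uniform coordinate, we can enlarge $W$ to a set $W'$ of measure $w$. By Chebyshev's inequality, the number of draws in $W'$ lies within $(1\pm\eta/4)nw$ with probability at least $0.995$. Given this number, apply the first case to $Q(\cdot\mid W')$ and the class $\{h\cap W\}$, with the parameters $p/w$ and $\eta/4$.
\end{proof}

Put $v_\pi=\sqrt\pi$ for the MCC and $v_\pi=\pi$ for the other classical metrics. The definitions give $M(t,s)\ge v_\pi(t-s)$ for $t\ge s$. Hence $\sup_\cH M\ge J_0v_\pi$ for admissible pairs.

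\begin{lemma}\label{lem:stab}
Let $M$ be a classical metric and suppose that $M(t,s)\ge J_0v_\pi/8$.
\begin{enumerate}
\item[(a)] We have $t\ge c\pi$ and $\gamma\ge c\pi^2$. For the MCC, also $t-s\ge c\max(t,\sqrt\gamma)$.
\item[(b)] If $\eta\le c$, $|t'-t|\le\eta t$ and $|s'-s|\le\eta\gamma$, then $|M(t',s')/M(t,s)-1|\le C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\gamma\ge\pi t$ and $\gamma\ge s/2$ throughout. For the MCC the assumption gives $(t-s)^2\ge c\gamma(1-\gamma)$. Since $0<t-s\le1-s\le2(1-\gamma)$, it follows that $1-\gamma\ge c$, and then $t-s\ge c\sqrt\gamma$. Thus $t^2\ge c\pi t$, and $t-s\ge cs$, which yields $t-s\ge ct$. For $\kappa$ the assumption gives $t-s\ge c(\pi+\gamma)$, and again $t-s\ge ct$. For $F_\beta$ and $\JAC$ it gives $t\ge c\pi$ directly. This proves (a).

In (b) we have $|\gamma'-\gamma|\le2\eta\gamma$. By the bounds just obtained, each factor in the numerator and the denominator of $M$ changes by a relative amount of at most $C\eta$.
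\end{proof}

\begin{lemma}\label{lem:select}
Let $M$ be a classical metric, and let $\eta$ and $\pi$ be small. Suppose that all members of a family $\cG$ of classifiers satisfy
\begin{equation}\label{eq:close}
|\hat t-t|\le\eta(t+\pi\omega),\qquad|\hat s-s|\le\eta(s+\pi^2\omega).
\end{equation}
Here either $\omega=1$, or $M=\MCC$, $\omega=\Lambda$ and all members have $\hat\gamma\ge\pi^2\Lambda^2$. If $g\in\cG$ has $M(g)\ge J_0v_\pi/4$, then an empirical maximizer $\hat g$ over $\cG$ satisfies $M(\hat g)\ge(1-C\eta)M(g)$.
\end{lemma}

\begin{proof}
With $2\eta$ in place of $\eta$, \eqref{eq:close} also holds with the true and the empirical rates interchanged. If $\omega=\Lambda$, then all members have $\gamma\ge\pi^2\Lambda^2/2$. In both cases Lemma~\ref{lem:stab}(a) shows that $\pi\omega\le Ct$ and $\pi^2\omega\le C\gamma$ hold at the true or the empirical rates of a member, provided that the value of $M$ there is at least $J_0v_\pi/8$.

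So Lemma~\ref{lem:stab}(b) applies at the true rates of $g$. The empirical value of $g$, and hence that of $\hat g$, is therefore at least $(1-C\eta)M(g)\ge J_0v_\pi/8$. Now apply Lemma~\ref{lem:stab}(b) at the empirical rates of $\hat g$.
\end{proof}

\begin{proof}[Proof of the upper bounds on $m^*_{\rm prop}$]
For a classical metric, apply Lemma~\ref{lem:rel} with $W=\cX$, taking $p=\pi$ for the positives and $p=\pi^2$ for the negatives. If $m\ge CV\Lambda/(\eta^2\pi)$, then \eqref{eq:close} holds on $\cH$ with $\omega=1$ and probability at least $0.98$. Lemma~\ref{lem:select} with $\eta$ small in terms of $\rho$ gives \eqref{eq:goal}.

The robustified metrics are Lipschitz on $[0,1]^2$ uniformly in $\pi$, and they satisfy $M\ge c(t-s)$ for $t\ge s$. Thus $\sup_\cH M\ge cJ_0$. By Lemma~\ref{lem:rel} with $p=1$, the empirical maximizer loses at most $C\eta$ if $m\ge CV/\eta^2$. This proves (iii).
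\end{proof}

\subsection{The upper bound for the MCC}\label{app:mcc}

The following lemma transfers counts in the sample to the population. It is a second-moment version of the argument of \citet{ACSZ}.

\begin{lemma}\label{lem:loo}
Let $f(z;S')\in\{0,1\}$ be a measurable function of a point $z$ and an unordered sample $S'$. Put
\[
A=\sum_{\ell=N+1}^{2N}\E\big[f(Z_\ell;S_{\ell-1})\mid S_{\ell-1}\big],\qquad
B=\sum_{\ell=N+1}^{2N}\frac1\ell\sum_{u\le\ell}f\big(Z_u;S_\ell\setminus\{Z_u\}\big).
\]
Then $\E A=\E B$ and $\E(A-B)^2\le4\,\E A$.
\end{lemma}

\begin{proof}
Let $f_\ell=f(Z_\ell;S_{\ell-1})$ and $F=\sum_\ell f_\ell$. Then $F-A$ is a sum of martingale differences, so it is centered and $\E(F-A)^2\le\E F=\E A$.

Let $\mathcal F_\ell$ be generated by the unordered set $S_\ell$ and by $Z_{\ell+1},\dots,Z_{2N}$. These $\sigma$-fields decrease in $\ell$, and $f_\ell$ is $\mathcal F_{\ell-1}$-measurable. By exchangeability, the $\ell$-th term of $B$ equals $\E[f_\ell\mid\mathcal F_\ell]$. Hence $F-B$ is a sum of reverse martingale differences, so it is centered and $\E(F-B)^2\le\E F$. The triangle inequality in $L^2$ finishes the proof.
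\end{proof}

\begin{proof}[Proof of the upper bound on $m^*$ in (i)]
We analyze the learner of Section~\ref{sec:learner} with $M=\MCC$. First $\eta$ is chosen small in terms of $\rho$ and $J_0$, then $C_0$ is chosen large, and then $\pi$ is taken small. Fix $h^*\in\cH$ with $M(h^*)\ge(1-\eta)\sup_\cH M$.

It suffices to show that, with probability at least $0.9$, one of the $k+2$ candidates has an MCC of at least $(1-C\eta)M(h^*)$. Indeed, a $[0,1]$-valued variable has variance at most its mean. So by Chebyshev's inequality and \eqref{eq:k}, all candidates satisfy \eqref{eq:close} with $\omega=1$ on the third part of the data, except with probability
\[
\frac{2(k+2)}{\eta^2N\pi^2}\le\frac{16}{\eta^2C_0}\le0.01 .
\]
Lemma~\ref{lem:select} then gives \eqref{eq:goal}.

\smallskip
\emph{Case 1: $\gamma(h^*)\ge2\pi^2\Lambda^2$.} Apply Lemma~\ref{lem:rel} to the second part with $W=\cX$, taking $p=\pi\Lambda$ and $p=\pi^2\Lambda$. This requires only $N\ge CV/(\eta^2\pi^2)$. With probability at least $0.98$ it yields \eqref{eq:close} on $\cH$ with $\omega=\Lambda$. Then $\hat\gamma(h^*)\ge\pi^2\Lambda^2$, and Lemma~\ref{lem:select} gives $M(g_1)\ge(1-C\eta)M(h^*)$.

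\smallskip
\emph{Case 2: $\gamma(h^*)<2\pi^2\Lambda^2$.} Since $\pi t\le\gamma\le1/2$ at $h^*$, we have
\begin{equation}\label{eq:small}
M(h^*)^2\le2\gamma(h^*)/\pi\le4\pi\Lambda^2 .
\end{equation}
Put $a=N\pi\,t(h^*)$. By Lemma~\ref{lem:stab}(a), $a\ge cC_0V\log\Lambda$. Thus $a\to\infty$ as $\pi\to0$, and by \eqref{eq:k} we can choose $C_0$ so that $26Vk\le\eta a$. Let $l(S)$ be the number of positives in $h^*\cap(S\setminus U_k)$, and set
\[
\bar p_i=\sum_{\ell=N+1}^{2N}\frac{p_i(S_\ell)}\ell,\qquad\bar l=\sum_{\ell=N+1}^{2N}\frac{l(S_\ell)}\ell .
\]
We apply Lemma~\ref{lem:loo} to three functions of $z=(x,y,\xi)$, using \eqref{eq:psi} and $\sum_{\ell=N+1}^{2N}1/\ell\le1$.
\begin{itemize}
\item For $f=I_i$ we have $A=N\gamma(\psi_i)$ and $B\le VR_i$.
\item For $f=yI_i$ we have $A=N\pi\,t(\psi_i)$ and $B=\bar p_i\le VR_i$.
\item For $f=y\,h^*(x)(1-I_k)$ we have $A=N\pi\,t\big(h^*(1-\psi_k)\big)\le a$ and $B=\bar l$.
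\end{itemize}
Moreover, $\E|h^*\cap S_{2N}|\le4N\pi^2\Lambda^2=o(V\Lambda^3)$, and $k=o(\Lambda)$. By the inequalities of Markov and Chebyshev, the following bounds hold simultaneously for all $i\le k$ with probability $1-o(1)$:
\begin{gather}
N\gamma(\psi_i)\le\Lambda VR_i,\qquad|N\pi\,t(\psi_i)-\bar p_i|\le\Lambda\sqrt{VR_i},\label{eq:ev1}\\
N\pi\,t\big(h^*(1-\psi_k)\big)\le\bar l+\eta a,\qquad|h^*\cap S_{2N}|\le V\Lambda^3.\label{eq:ev2}
\end{gather}
We work on this event and distinguish two possibilities.

Suppose first that $\bar p_i>2VR_i^{2/3}$ for some $i<k$. As $R_i>\Lambda^{36}$, \eqref{eq:ev1} gives $N\pi\,t(\psi_i)\ge VR_i^{2/3}$. Also $\pi\Lambda R_i^{1/3}\le\pi^{1/6}\Lambda\le1/2$ by \eqref{eq:k}. Therefore
\[
\pi\big(t(\psi_i)-\gamma(\psi_i)\big)\ge\frac VN\big(R_i^{2/3}-\pi\Lambda R_i\big)\ge\frac{VR_i^{2/3}}{2N}.
\]
Since $\MCC=\pi(t-\gamma)/\sqrt{\pi(1-\pi)\gamma(1-\gamma)}$, the value $M(\psi_i)$ is positive and
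\[
M(\psi_i)^2\ge\frac{VR_i^{1/3}}{4N\pi\Lambda}\ge\frac{\pi\Lambda^{11}}{8C_0\log\Lambda}.
\]
By \eqref{eq:small}, the candidate $\psi_i$ is better than $h^*$.

Suppose now that $\bar p_i\le2VR_i^{2/3}$ for all $i<k$. By \eqref{eq:ev2}, Lemma~\ref{lem:peel} applies to $h^*$ and every $S_\ell$. Dividing by $\ell$ and summing gives $\bar l\le26Vk\le\eta a$. Hence $t(h^*(1-\psi_k))\le2\eta\,t(h^*)$. Together with \eqref{eq:ev1}, the definition of $W$ yields
\[
t(h^*\setminus W)\le4\eta\,t(h^*),\qquad\gamma(W)\le2\Lambda VR_k/N\le\pi^2\Lambda^{37}.
\]
In passing from $h^*$ to $h^*\cap W$, the difference $t-s$ loses at most a fraction $C\eta$, by Lemma~\ref{lem:stab}(a). The product $\gamma(1-\gamma)$ does not increase, because $\gamma(h^*)\le1/2$. Thus $M(h^*\cap W)\ge(1-C\eta)M(h^*)$.

Finally, $\rP_1(W)\le\pi\Lambda^{37}$ and $\rP_0(W)\le2\pi^2\Lambda^{37}$, and the second part of the data is independent of $W$. Lemma~\ref{lem:rel} with $p=\pi$ and $p=\pi^2$ requires only $N\ge CV\log\Lambda/(\eta^2\pi^2)$. With probability at least $0.98$ it gives \eqref{eq:close} with $\omega=1$ on $\{h\cap W:h\in\cH\}$. By Lemma~\ref{lem:select}, $M(g_2)\ge(1-C\eta)M(h^*)$.

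The learner uses $m=\lceil7N\pi\rceil\lesssim V\log\log(1/\pi)/\pi$ positives, as claimed.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

All lower bounds use one construction with two different priors. Let $K\ge4$ be a constant, to be chosen large in terms of $\rho$, and let $\pi$ be small in terms of $K$.

\smallskip
\textbf{The construction.} Let $\theta$ be a positive integer. Let $\nu$ be a finitely supported measure on $[0,\theta]$ with $\nu(\{\theta\})=20$ and integer total mass $|\nu|\le\pi^{-1/2}$. Put
\[
D=V|\nu|,\qquad L=\frac{V\theta}{K\pi},\qquad m=\lfloor L/2\rfloor,\qquad s_+=\frac{1-J_0}2 .
\]
Let $\cX=\{x_+,x_-,x_1,\dots,x_D\}$, and let $\cH$ consist of all subsets with at most $V$ elements. For $\sigma\in\{\pi,K\pi^2\}$, let $\rP_0$ give mass $s_+$ to $x_+$, mass $\sigma/V$ to each $x_u$, and the remaining mass, which is at least $1/4$, to $x_-$.

Draw $\lambda_1,\dots,\lambda_D$ independently from $\nu/|\nu|$. Let $\rP_1$ be proportional to the measure with mass $L$ at $x_+$, mass $\lambda_u$ at $x_u$ and no mass at $x_-$. Since $\sum_u\lambda_u\le D\theta\le K\pi^{1/2}L$, we have $\rP_1(\{x_+\})\ge1-s_+$. So the pair is always admissible.

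The number of $u$ with $\lambda_u=\theta$ is binomial with mean $20V$. By Chebyshev's inequality it is at least $V$ with probability at least $0.94$. In that case $\cH$ contains a set $h^*$ with
\begin{equation}\label{eq:planted}
K\pi/2\le t(h^*)\le K\pi,\qquad s(h^*)=\sigma .
\end{equation}

Given the $\lambda_u$, let $N_+\sim\Poi(L)$ and $N_u\sim\Poi(\lambda_u)$ be independent. Take $N_+$ copies of $x_+$ and $N_u$ copies of each $x_u$, in random order. Given their total number, these points are i.i.d.\ from $\rP_1$, and with probability $1-o(1)$ there are at least $m$ of them. Run the learner on the first $m$, and put $\hat\phi=0$ if there are fewer. As $\rP_0$ does not depend on the $\lambda_u$, the output is a function of the counts and of independent randomness, even if $\rP_0$ is known. Given the counts, $\lambda_u$ has mean $\bar\lambda(N_u)$, where
\[
\bar\lambda(j)=\frac{\mu_{j+1}}{\mu_j},\qquad\mu_j=\int\lambda^je^{-\lambda}\,d\nu(\lambda).
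\]
Define $z=V^{-1}\sum_u\hat\phi(x_u)$ and $G=L^{-1}\sum_u\hat\phi(x_u)\lambda_u$. Then
\begin{equation}\label{eq:learner}
t(\hat\phi)\le s(\hat\phi)/s_++G,\qquad s(\hat\phi)\ge\sigma z .
\end{equation}

In each case below we show that $M(\hat\phi)\le Cv_\pi$ with probability at least $0.95$, while $M(h^*)\ge c\sqrt K\,v_\pi$, where $c$ and $C$ do not depend on $K$. For large $K$, the learner then reaches the fraction $\rho$ with probability at most $0.11$, averaged over the prior. A learner satisfying \eqref{eq:goal} would do so with probability at least $2/3-o(1)$. Hence more than $m\asymp V\theta/\pi$ positives are needed, and it remains to choose $\nu$ with $\theta$ as large as possible. We use the Chernoff bound $\PP(\Poi(\theta)>2\theta)\le e^{-\theta/3}$.

\smallskip
\textbf{The logarithmic prior.} Let
\[
\theta=\Big\lfloor\frac{\Lambda}{8\log K}\Big\rfloor,\qquad\nu=20\,\delta_\theta+\big(\lfloor\pi^{-1/2}\rfloor-20\big)\delta_{\theta/K}.
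\]
If $N_u\le2\theta$, the posterior odds of $\lambda_u=\theta$ are at most $40\pi^{1/2}K^{2\theta}\le40\pi^{1/4}\le1/K$. Hence
\[
\bar\lambda(N_u)\le2\theta/K+\theta\,\PP(\lambda_u=\theta\mid N_u)\,1(N_u>2\theta).
\]
Conditioning on the counts gives
\[
\E\frac G{1+z}\le\frac{V\theta}L\Big(\frac2K+20e^{-\theta/3}\Big)\le3\pi .
\]
So with probability at least $0.95$,
\begin{equation}\label{eq:logprior}
G\le60\pi(1+z).
\end{equation}

\begin{proof}[Proof of the lower bound in (ii)]
Take $\sigma=\pi$. For $F_\beta$, $\JAC$ and $\kappa$, the definitions give $M\le C\pi t/(\pi+s)$, and $M\ge c\pi(t-s)/(\pi+s)$ if $t\ge s$. By \eqref{eq:learner} and \eqref{eq:logprior} we have $t(\hat\phi)\le C(\pi+s(\hat\phi))$, so $M(\hat\phi)\le C\pi$. By \eqref{eq:planted}, $M(h^*)\ge cK\pi$.
\end{proof}

For the MCC we take $\sigma=K\pi^2$. Then $t-s\ge K\pi/4$ and $\gamma\le2K\pi^2$ at $h^*$, so that $\MCC(h^*)\ge\sqrt{K\pi}/8$. For any classifier with $s>0$,
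\begin{equation}\label{eq:mccup}
\MCC\le2\sqrt\pi\,\max\big(1,\,t/\sqrt s\big).
\end{equation}
This follows from $\gamma(1-\gamma)\ge(1-\pi)^2s(1-s)$, on using $t-s\le t$ for $s\le1/2$ and $t-s\le1-s$ for $s>1/2$. If $s(\hat\phi)=0$, then $\hat\phi=0$ and its MCC vanishes.

\begin{proof}[Proof of the lower bound on $m^*_{\rm prop}$ in (i)]
Use the logarithmic prior. If $\hat\phi\in\cH$ contains $x_+$ or $x_-$, then $s\ge c$, and \eqref{eq:mccup} gives $\MCC(\hat\phi)\le C\sqrt\pi$. Otherwise $z\le1$, and \eqref{eq:logprior} gives $t\le G\le120\pi$. Since $\pi t\le\gamma\le1/2$, we get $\MCC(\hat\phi)\le\sqrt{2t}\le C\sqrt\pi$.
\end{proof}

\textbf{The iterated logarithmic prior.} Let $\theta=\lfloor\frac14\log\Lambda\rfloor$, $q=2\theta$ and $b=q^{2q}$. Define
\[
A_j=b^{3^{q-j}}\quad(0\le j\le q+1),\qquad\alpha_l=\frac{A_{l+1}}{A_l}=A_l^{-2/3},\qquad w_l=A_l\alpha_l^{-l}\quad(0\le l\le q),
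\]
and
\[
\nu=20\,\delta_\theta+\sum_{l=0}^qw_l\,\delta_{\alpha_l}+w\,\delta_0,
\]
where $w\in[0,1)$ makes $|\nu|$ an integer. Note that $\alpha_l\le\alpha_q=b^{-2/3}<1$. The sequence $\log A_j$ is convex, so it lies above the line through any two consecutive terms. This means that
\begin{equation}\label{eq:tangent}
w_l\alpha_l^j\le A_j\qquad\text{for }0\le j\le q+1,\quad\text{with equality for }j=l .
\end{equation}
In particular $|\nu|\le21+(q+1)A_0$. Since $3^q\le\Lambda^{0.55}$, we have $\log A_0=3^q\cdot2q\log q=o(\Lambda)$. Thus $|\nu|\le\pi^{-1/2}$, as required.

\begin{lemma}\label{lem:prior}
For this prior, $\displaystyle\Gamma=\sum_{j\ge0}\frac{\mu_{j+1}^2}{j!\,\mu_j}\to0$ as $\pi\to0$.
\end{lemma}

\begin{proof}
For $j\le q$, \eqref{eq:tangent} gives $\mu_j\ge A_j/e$ and $\mu_{j+1}\le(q+1)A_{j+1}+20\theta^{q+1}$. Using $A_{j+1}^2/A_j=A_j^{-1/3}$ and $A_j\ge b$, we obtain
\[
\frac{\mu_{j+1}^2}{\mu_j}\le2e\big((q+1)^2b^{-1/3}+400\,\theta^24^{-q}\big).
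\]
The right side tends to $0$, and $\sum_j1/j!=e$.

For $j>q$ we use $\mu_{j+1}^2\le\mu_j\mu_{j+2}$ and $\PP(\Poi(\lambda)>q)\le\lambda^{q+1}$. The remaining terms of $\Gamma$ then sum to at most
\[
\int\lambda^2\,\PP(\Poi(\lambda)>q)\,d\nu(\lambda)\le20\theta^2e^{-\theta/3}+\sum_{l=0}^qw_l\alpha_l^{q+3}.
\]
By \eqref{eq:tangent}, the last sum is at most $(q+1)A_{q+1}\alpha_q^2=(q+1)/b$. Both terms tend to $0$.
\end{proof}

\begin{proof}[Proof of the lower bound on $m^*$ in (i)]
Use the iterated logarithmic prior. Since $\PP(N_u=j)=\mu_j/(j!\,|\nu|)$, we have $\E\sum_u\bar\lambda(N_u)^2=V\Gamma$. By the Cauchy--Schwarz inequality,
\[
\sum_u\hat\phi(x_u)\bar\lambda(N_u)\le\sqrt{Vz}\,\Big(\sum_u\bar\lambda(N_u)^2\Big)^{1/2}.
\]
Conditioning on the counts, and reading $0/0$ as $0$, we get
\[
\E\frac G{\sqrt{\sigma z}}\le\frac{V\sqrt\Gamma}{L\sqrt\sigma}=\frac{\sqrt{K\Gamma}}{\theta}.
\]
By Lemma~\ref{lem:prior}, for small $\pi$ we have $G\le\sqrt{\sigma z}$ with probability at least $0.95$. Then \eqref{eq:learner} gives $t(\hat\phi)\le(1+1/s_+)\sqrt{s(\hat\phi)}$, and \eqref{eq:mccup} gives $\MCC(\hat\phi)\le C\sqrt\pi$. As $\theta\asymp\log\log(1/\pi)$, this completes the proof of Theorem~\ref{th:main}.
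\end{proof}

\end{document}
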